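# An Elementary Proof of the Convergence Rate of Direct Importance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kullback-Leibler Importance Estimation Procedure (KLIEP) fits the ratio of two densities without estimating either of them. Sugiyama et al. (2008) proved that, for a model of entropy exponent $\gamma<2$, its Hellinger error is of order $n^{-1/(2+\gamma)}$ plus a bias term. Their argument uses Talagrand's concentration inequality, local Rademacher complexities and peeling, and it refers to other work for the case of bracketing entropy. We give a short proof of the same theorem, under the same assumptions, for both uniform and bracketing entropy. No result of empirical process theory is quoted. The main device is a running maximum of brackets, which replaces the adaptive truncation argument and reduces both cases to one geometric series.

**Keywords**

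Density ratio, KLIEP, Hellinger distance, Bracketing entropy, Offset empirical process.

## 1 Introduction

When training inputs follow a distribution $Q$ and test inputs follow a different distribution $P$, the training loss can be corrected by the weight $g_0=\mathrm dP/\mathrm dQ$, known as the *importance* (Shimodaira, 2000). KLIEP (Sugiyama et al., 2008) estimates $g_0$ by maximizing a likelihood on the test sample, subject to a normalization on the training sample. The main guarantee for this method is the non-parametric convergence rate in Theorem 1 of that paper.

The usual route to such a rate is *localization*. One bounds an empirical process on a small ball around the truth, cuts the model into shells, and combines the bounds over the shells. Sugiyama et al. (2008) do this under uniform entropy, and Nguyen et al. (2010) do it for a related estimator under bracketing entropy. The two cases rest on different maximal inequalities, each with a substantial proof of its own. For the squared loss and covering numbers, Liang et al. (2015) showed that subtracting a quadratic *offset* from the process can take the place of the shells.

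In this paper, we give a self-contained proof that covers both cases. It rests on three observations. First, after normalization under $Q$, every candidate is bounded by a fixed constant, and the theorem becomes a short deterministic consequence of one offset inequality. Second, brackets $[l_j,u_j]$ around a function yield a chain with uniformly small increments through the single formula

$$
v_k=\max_{j\le k}\,\max\{l_j,\ u_j-\tau_{j+1}\},
$$

where the $\tau_j$ are suitable constants. Third, under uniform entropy, a quadratic substitution makes the offset symmetric, so the empirical and population norms never have to be compared.

## 2 Formulation and Notation

Let $P_n$ and $Q_n$ be the empirical distributions of $n$ i.i.d. samples from $P$ and from $Q$. We write $\mu f:=\int f\,\mathrm d\mu$ and $x_+:=\max\{x,0\}$.

Let $\mathcal F$ be a set of measurable basis functions, and let $\mathcal F_n\subset\mathcal F$ be a subset that may depend on the samples. The sets of finite linear combinations of their elements with non-negative coefficients are $\mathcal G$ and $\mathcal G_n$. Put

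$$
\mathcal G^M:=\{g\in\mathcal G\mid \|g\|_\infty\le M\},\qquad
\hat{\mathcal G}_n:=\{g\in\mathcal G_n\mid Q_ng=1\}.
$$

The KLIEP estimator $\hat g_n$ is a maximizer of $P_n\log g$ over $\hat{\mathcal G}_n$. Its error is measured by the generalized Hellinger distance

$$
h_Q(g,g'):=\big\|\sqrt g-\sqrt{g'}\big\|_{L_2(Q)}.
$$

## 3 Theoretical Analyses

The analysis has two parts.

- Up to a small quadratic offset, the empirical process of a bounded class of entropy exponent $\gamma$ is of order $n^{-2/(2+\gamma)}$ (Proposition 1).
- This one inequality gives both non-parametric convergence theorems of Sugiyama et al. (2008) (Theorems 1 and 2, numbered as there).

### 3.1 Mathematical Preliminaries

We write $N(r,\mathcal H,L_2(\mu))$ for the least number of $L_2(\mu)$-balls of radius $r$ that cover $\mathcal H$. Likewise, $N_{[]}(r,\mathcal H,L_2(\mu))$ is the least number of brackets $[l,u]=\{f\mid l\le f\le u\}$ of size $\|u-l\|_{L_2(\mu)}\le r$ that cover $\mathcal H$. Suprema over $\tilde Q$ run over finitely discrete probability measures. Our hypotheses are those of Sugiyama et al. (2008).

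**Assumption 1**

1. $P$ and $Q$ are equivalent, and $0<\eta_0\le g_0\le\eta_1$ on their support.
2. There are $\epsilon_0,\xi_0>0$ such that each $\varphi\in\mathcal F$ satisfies $0\le\varphi\le\xi_0$ and $Q\varphi\ge\epsilon_0$.
3. There are $0<\gamma<2$ and $K$ such that one of the following holds for all $M,r>0$:

$$
\sup_{\tilde Q}\log N(r,\mathcal G^M,L_2(\tilde Q))\le K(M/r)^\gamma,
\qquad\text{or}\qquad
\log N_{[]}(r,\mathcal G^M,L_2(Q))\le K(M/r)^\gamma .
$$

Pointwise statements refer to the common support of $P$ and $Q$, which almost surely contains all samples. As in the original proof, suprema over function classes are taken to be measurable.

**Definition 1** *A class $\mathcal H$ of measurable functions is $\gamma$-regular under a probability measure $\mu$ if it is uniformly bounded and, for some constant $A$, one of the following holds for all $0<r\le1$:*

$$
\sup_{\tilde Q}\log N(r,\mathcal H,L_2(\tilde Q))\le Ar^{-\gamma},\tag{U}
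$$

$$
\log N_{[]}(r,\mathcal H,L_2(\mu))\le Ar^{-\gamma}.\tag{B}
$$

Throughout, $\delta:=n^{-1/(2+\gamma)}$. The letter $C$ stands for constants that depend neither on $n$ nor on the samples.

### 3.2 Non-Parametric Convergence Rates

We begin with the offset inequality. It is proved from first principles in Appendix B.

**Proposition 1** *Let $\mathcal H$ be $\gamma$-regular under $\mu$ with $0<\gamma<2$, and let $\mu_n$ be the empirical distribution of $n$ i.i.d. samples from $\mu$. For every $c>0$ there is a constant $C$ such that, for all $n$,*

$$
\mathrm E\sup_{f\in\mathcal H}\Big[\,|(\mu_n-\mu)f|-c\,\mu f^2\Big]_+\le C\delta^2 .
$$

Applying it once to each sample gives the main theorem. The proof is in Appendix A.

**Theorem 1** *Under Assumption 1, put*

$$
a_0^n:=(Q_ng_0)^{-1},\qquad
\gamma_n:=\big[P_n\log(a_0^ng_0)-P_n\log\hat g_n\big]_+ .
$$

*Then*

$$
h_Q(a_0^ng_0,\hat g_n)=\mathcal O_p\big(n^{-\frac1{2+\gamma}}+\sqrt{\gamma_n}\big).
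$$

**Remark 1** The proof does not use the optimality of $\hat g_n$. It gives the inequality (6) below simultaneously for all $\tilde g\in\mathcal G$ with $Q_n\tilde g=1$. It therefore also covers any feasible iterate of an optimization algorithm.

**Remark 2** The two samples are handled separately. If their sizes differ, the same proof applies with $n$ equal to the smaller size.

The bias can also be expressed as an approximation error. This takes only a few more lines, which are given in Appendix A as well.

**Theorem 2** *Under Assumption 1, suppose that $g_n^*\in\hat{\mathcal G}_n$ satisfies $g_0/g_n^*\le c_0^2$ for a constant $c_0$. Then*

$$
h_Q(g_0,\hat g_n)=\mathcal O_p\big(n^{-\frac1{2+\gamma}}+h_Q(g_n^*,g_0)\big).
$$

## 4 Discussion

Here we compare the proof with earlier arguments and indicate what it borrows from them. The contribution lies in the proofs. Theorems 1 and 2 are due to Sugiyama et al. (2008), and Proposition 1 could also be obtained by peeling from known local maximal inequalities (van der Vaart and Wellner, 1996, Lemma 3.4.2; 2011, Theorem 2.1).

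### 4.1 Localization

The original proof has four components:

- a local Rademacher bound, based on the entropy integral and an inequality of Talagrand for empirical second moments;
- Bousquet's form of Talagrand's concentration inequality, applied over a union of shells;
- the fixed-point transforms of Koltchinskii (2006);
- a separate uniform law of large numbers, which shows that $\hat g_n$ is bounded.

Appendix B replaces the first three, and normalizing under $Q$ removes the need for the fourth. The route through van der Vaart and Wellner (2011) also avoids the concentration inequality. However, it still needs the entropy integral bound, the contraction principle, the solution of an implicit inequality and peeling, and it treats only uniform entropy.

Two ingredients of Appendix A are known. Truncating a log-likelihood ratio from below is a device of Wong and Shen (1995), and a scale-invariant form of the KLIEP objective appears in Tsuboi et al. (2008).

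### 4.2 Adaptive Truncation

Under bracketing entropy, Nguyen et al. (2010) quote maximal inequalities from van de Geer (2000), such as Lemma 5.14 there. Inequalities of this type are also quoted in later analyses (Kato and Teshima, 2021). They rest on the adaptive truncation of Bass (1985) and Ossiander (1987), of which Pollard (2002) and van de Geer and Lederer (2013) give streamlined accounts. In that method, the chain is stopped at each point at the first level where the bracket is too wide. The function is split according to the stopping level, and the links and the remainders are then bounded as two separate families.

We keep the classical truncation levels, the nesting of upper brackets, and the second-moment bound on the truncation error. The stopping rule, the splitting and the second family all disappear, because the running maximum produces an ordinary telescoping sum. We are not aware of an earlier use of this construction.

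### 4.3 Offset Processes

Offset Rademacher processes are due to Rakhlin and Sridharan (2014) and Liang et al. (2015), and Vijaykumar (2021) extended them to other curved losses, including the logarithmic loss. From Liang et al. (2015) we take the offset bound for a finite class, its combination with chaining (Dudley, 1967), and symmetrization with a symmetric offset. Their argument treats the quadratic term separately by contraction, whereas we absorb it into the function. The identity that does so is akin to the shifted symmetrization of Zhivotovskiy and Hanneke (2016, Lemma 5).

## 5 Conclusions

We proved the non-parametric convergence theorems for KLIEP under their original assumptions and for both entropy conditions. The probabilistic tools are the inequalities of Jensen and Markov, a ghost sample, and a bound on finite maxima summed along a chain. The running maximum does not depend on the likelihood, so it may shorten other arguments based on bracketing.

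## A Proofs of Theorem 1 and Theorem 2

### A.1 Proof of Theorem 1

Write $a:=a_0^n$, and note that $a\le1/\eta_0$.

**Step 1. Applying the offset inequality.**

Let $\mathcal G_\circ:=\{g\in\mathcal G\mid Qg=1\}$ and $M:=\max\{\xi_0/\epsilon_0,\eta_1\}$. The coefficients of any $g\in\mathcal G_\circ$ sum to at most $1/\epsilon_0$. Hence $\mathcal G_\circ\subset\mathcal G^M$, and $\mathcal G_\circ$ is $\gamma$-regular under $Q$. For $g\in\mathcal G_\circ$, write $h:=h_Q(g,g_0)$. Then

$$
h^2=2-2Q\sqrt{gg_0}\le2,\qquad Q(g-g_0)^2\le4Mh^2.\tag{1}
$$

Fix $0<b\le e^{-2}$, and define

$$
\psi_g:=\log\max\{g/g_0,\,b\},\qquad
t:=aQ_ng=1+a(Q_n-Q)(g-g_0).
$$

Since $\log\max\{x,b\}\le2(\sqrt x-1)$ for all $x\ge0$, we have

$$
P\psi_g\le2Q\sqrt{gg_0}-2=-h^2.\tag{2}
$$

The maps $g\mapsto(g-g_0)/\eta_0$ and $g\mapsto\psi_g$ vanish at $g_0$ and are pointwise Lipschitz with constant $1/(b\eta_0)$. Moreover, $P\le\eta_1Q$. By Lemma 1 below, the two images of $\mathcal G_\circ$ are $\gamma$-regular under $Q$ and $P$, respectively. By (1), the corresponding second moments are at most $Ch^2$.

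Apply Proposition 1 to both images with a small enough $c$, and let $R_n\ge0$ be the sum of the two suprema. Then $\mathrm ER_n\le C\delta^2$, and for all $g\in\mathcal G_\circ$,

$$
|t-1|\le\frac{h^2}8+R_n,\qquad
|(P_n-P)\psi_g|\le\frac{h^2}8+R_n.\tag{3}
$$

By Markov's inequality, $R_n=\mathcal O_p(\delta^2)$. In particular, the event $E_n:=\{R_n\le1/4\}$ has probability tending to one. On this event, (1) and (3) give $t\ge1/2$, and therefore

$$
|\log t|\le2|t-1|,\qquad
|1-t^{-1/2}|=\frac{|t-1|}{t+\sqrt t}\le|t-1|.\tag{4}
$$

**Step 2. Bounding the Hellinger distance on $E_n$.**

Take any $\tilde g\in\mathcal G$ with $Q_n\tilde g=1$. One of its coefficients is positive, so $Q\tilde g>0$. Put $g:=\tilde g/Q\tilde g\in\mathcal G_\circ$. Then $\tilde g=ag/t$, and

$$
\Lambda(\tilde g):=P_n\log\frac{ag_0}{\tilde g}=\log t-P_n\log\frac g{g_0}.\tag{5}
$$

Since $\log(g/g_0)\le\psi_g$, the bounds (2)–(4) yield

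$$
\Lambda(\tilde g)\ge\log t-P_n\psi_g\ge h^2-3\Big(\frac{h^2}8+R_n\Big).
$$

Thus $h^2\le2\Lambda(\tilde g)_++5R_n$. By the triangle inequality, (1), (3) and (4),

$$
h_Q(ag_0,\tilde g)=\sqrt a\,h_Q(g_0,g/t)
\le\sqrt a\,\big(h+|1-t^{-1/2}|\big)\le\eta_0^{-1/2}(2h+R_n).
$$

Squaring and using $R_n\le1/4$, we obtain

$$
\eta_0\,h_Q(ag_0,\tilde g)^2\le16\,\Lambda(\tilde g)_++41R_n.\tag{6}
$$

For $\tilde g=\hat g_n$ we have $\Lambda(\tilde g)_+=\gamma_n$, which proves the theorem. ■

It remains to record the standard stability property used in Step 1.

**Lemma 1** *Let $\mathcal H$ be $\gamma$-regular under $\mu$, and let $L\ge1$. Let $T$ map $\mathcal H$ to a uniformly bounded class of measurable functions, with $|Tf-Tf'|\le L|f-f'|$ pointwise. Then $T\mathcal H$ is $\gamma$-regular under every probability measure $\nu\le L\mu$, with the same alternative (U) or (B).*

**Proof** Choose one $f'\in\mathcal H$ in each ball or bracket of a minimal cover at scale $r$. The members of $\mathcal H$ in a ball are mapped into the ball of radius $2Lr$ around $Tf'$. Those in a bracket $[l,u]$ are mapped into the bracket with ends $Tf'\pm L(u-l)$, whose $L_2(\nu)$-size is at most $2L^{3/2}r$. ■

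### A.2 Proof of Theorem 2

Run the preceding proof with $b:=\min\{e^{-2},\eta_0/(2c_0^2)\}$, work on $E_n$, and take $\tilde g=g_n^*$. Then $g/g_0=tg_n^*/(ag_0)\ge b$, so $\psi_g=\log(g/g_0)$. For $x\ge b$,

$$
-\log x\le\frac1x-1=1-x+(1+x^{-1/2})^2(1-\sqrt x)^2\le1-x+\frac4b(1-\sqrt x)^2 .
$$

Setting $x=g/g_0$ and integrating gives $-P\psi_g\le4h^2/b$. By (3)–(5) and the optimality of $\hat g_n$,

$$
\gamma_n\le\Lambda(g_n^*)_+\le(4/b+1)h^2+3R_n.
$$

Since $\sqrt{g_0}$ has norm one in $L_2(Q)$, we have $h_Q(g,g_n^*)=|1-\sqrt{Qg_n^*}|\le h_Q(g_n^*,g_0)$. Hence $h\le2h_Q(g_n^*,g_0)$, and (6) gives

$$
h_Q(ag_0,\hat g_n)=\mathcal O_p\big(\delta+h_Q(g_n^*,g_0)\big).
$$

Finally, $Q_ng_0$ has mean one and variance at most $\eta_1^2/n$. So $h_Q(ag_0,g_0)=|\sqrt a-1|=\mathcal O_p(n^{-1/2})$, and the triangle inequality completes the proof. ■

## B Proof of Proposition 1

Replacing $\mathcal H$ by $\mathcal H\cup(-\mathcal H)\cup\{0\}$ preserves regularity and lets us drop the absolute value and the positive part. We may also multiply the class by a small constant $0<s\le c/16$, because

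$$
(\mu_n-\mu)f-c\,\mu f^2\le s^{-1}\big[(\mu_n-\mu)(sf)-16\,\mu(sf)^2\big].
$$

It is therefore enough to assume $|f|\le1/8$ for all $f\in\mathcal H$ and to prove

$$
\mathrm E\sup_{f\in\mathcal H}\big[(\mu_n-\mu)f-16\,\mu f^2\big]\le C\delta^2.\tag{7}
$$

For $k\ge0$, put $r_k:=2^{-k}\delta$ and $\tau_k:=2^{-k(1+\gamma/2)}$. Since $\delta^{-\gamma}/n=\delta^2$,

$$
\frac{r_k^2}{\tau_k}=\frac{\tau_kr_k^{-\gamma}}{n}=2^{-k(1-\gamma/2)}\delta^2.\tag{8}
$$

As $\gamma<2$, the sum of (8) over all $k$ is at most $C\delta^2$. Fix $m$ so large that $r_m\le\delta^2$ and $\tau_m\le\delta^2$. Below, the constants $C$ are also independent of $k$ and $m$.

**Step 1. Summing along a chain.**

Let $Z$ be a random linear functional and $\|\cdot\|$ a non-random seminorm. Suppose that each $f$ in some class is assigned non-random functions $v_0,\dots,v_m$. Put $d_0:=v_0$ and $d_k:=v_k-v_{k-1}$ for $k\ge1$, and let $D_k$ be the set of functions $d_k$ obtained as $f$ varies. Assume that

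- (i) $\log|D_k|\le Cr_k^{-\gamma}$;
- (ii) $\|f-v_0\|\le r_0$, and $\|d_k\|\le3r_k$ for $k\ge1$;
- (iii) $\mathrm E\exp(nZ(d)/\tau_k)\le\exp(n\|d\|^2/\tau_k^2)$ for all $d\in D_k$.

We claim that

$$
\mathrm E\sup_f\big[Z(v_m)-2\|f\|^2\big]\le C\delta^2.\tag{9}
$$

Let $Y_k:=\max_{d\in D_k}[Z(d)-\|d\|^2/\tau_k]$. Bounding a maximum of exponentials by their sum, (iii) gives $\mathrm E\exp(nY_k/\tau_k)\le|D_k|$. By Jensen's inequality and (i), $\mathrm EY_k\le C\tau_kr_k^{-\gamma}/n$. Since $\tau_0=1$ and $\|d_0\|^2\le2\|f\|^2+2r_0^2$, condition (ii) gives

$$
Z(v_m)\le\sum_{k=0}^m\Big(Y_k+\frac{\|d_k\|^2}{\tau_k}\Big)
\le2\|f\|^2+\sum_{k=0}^m\Big(Y_k+\frac{9r_k^2}{\tau_k}\Big).
$$

The last sum does not depend on $f$, and by (8) its mean is at most $C\delta^2$. This proves (9).

**Step 2. The chain under (B).**

Take $Z:=\mu_n-\mu$ and $\|\cdot\|:=\|\cdot\|_{L_2(\mu)}$. For each $k\le m$, fix a minimal cover by brackets of size at most $r_k$, with ends clipped to $[-1/8,1/8]$. Given $f$, choose a bracket $[l_k,u_k]$ containing it at each level, and then replace $u_k$ by $\min_{j\le k}u_j$. Now $l_k\le f\le u_k$, the $u_k$ are non-increasing in $k$, and $w_k:=u_k-l_k$ satisfies $\|w_k\|\le r_k$. Define

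$$
v_k:=\max_{j\le k}\,\max\{l_j,\ u_j-\tau_{j+1}\}.
$$

The increment $d_k$ is determined by the brackets chosen at levels $0,\dots,k$. So (i) follows from $\sum_{j\le k}r_j^{-\gamma}\le Cr_k^{-\gamma}$.

At level zero, $l_0\le v_0\le u_0$, so $\|f-v_0\|\le r_0$ and $|d_0|\le\tau_0$. At level $k\ge1$, both new terms in the maximum are at most $u_{k-1}$, whereas $v_{k-1}\ge\max\{l_{k-1},u_{k-1}-\tau_k\}$. Hence

$$
0\le d_k\le(u_{k-1}-v_{k-1})_+\le\min\{w_{k-1},\tau_k\}.
$$

This gives (ii). It also gives (iii): since $e^x\le1+x+x^2$ for $|x|\le1$, every $d\in D_k$ satisfies

$$
\mathrm E\,e^{nZ(d)/\tau_k}
=\big(e^{-\mu d/\tau_k}\,\mu e^{d/\tau_k}\big)^n
\le e^{n\mu d^2/\tau_k^2}.
$$

It remains to compare $v_m$ with $f$. We have $v_m\ge u_m-\tau_{m+1}\ge f-\tau_m$. In the other direction, $l_j\le f$, $(w-\tau)_+\le w^2/(4\tau)$ and $4\tau_{j+1}\ge\tau_j$ give

$$
v_m-f\le\max_{j\le m}(w_j-\tau_{j+1})_+\le\sum_{j=0}^m\frac{w_j^2}{\tau_j}.
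$$

Integrating the first bound with respect to $\mu_n$ and the second with respect to $\mu$, we obtain

$$
Z(f)\le Z(v_m)+\tau_m+\sum_{j=0}^m\frac{r_j^2}{\tau_j}\le Z(v_m)+C\delta^2.
$$

Together with (9), this proves (7).

**Step 3. The chain under (U).**

Put $\bar f:=f+8f^2$. The map $f\mapsto\bar f$ is pointwise $3$-Lipschitz on $\mathcal H$, so its image satisfies (U) by Lemma 1. Since $\bar f^2\le4f^2$,

$$
(\mu_n-\mu)f-16\,\mu f^2
=(\mu_n-\mu)\bar f-8(\mu_n+\mu)f^2
\le(\mu_n-\mu)\bar f-2(\mu_n+\mu)\bar f^2.
$$

Let $x_1,\dots,x_n$ be the sample, and let $\mu_n'$ be the empirical distribution of an independent copy $x_1',\dots,x_n'$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of both samples, and put $Z(d):=n^{-1}\sum_i\sigma_id(x_i)$. By Jensen's inequality, the left-hand side of (7) is at most

$$
\begin{aligned}
&\mathrm E\sup_{\bar f}\big[(\mu_n-\mu_n')\bar f-2(\mu_n+\mu_n')\bar f^2\big]\\
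&\quad=\mathrm E\sup_{\bar f}\Big[\frac1n\sum_{i=1}^n\sigma_i\big(\bar f(x_i)-\bar f(x_i')\big)-2(\mu_n+\mu_n')\bar f^2\Big]\\
&\quad\le2\,\mathrm E\sup_{\bar f}\big[Z(\bar f)-2\mu_n\bar f^2\big].
\end{aligned}\tag{10}
$$

The equality holds because exchanging $x_i$ and $x_i'$ preserves both the joint law and $\mu_n+\mu_n'$.

Now condition on the sample and take $\|\cdot\|:=\|\cdot\|_{L_2(\mu_n)}$. Let $v_k$ be a center nearest to $\bar f$ in a minimal $r_k$-cover of the image class. Then (i) follows from (U), with a constant that does not depend on the sample. Condition (ii) holds because $r_k+r_{k-1}=3r_k$, and (iii) holds because $\cosh x\le e^{x^2}$. By the Cauchy-Schwarz inequality, $Z(\bar f)\le Z(v_m)+r_m$. So (9) bounds (10) by $C\delta^2$, which proves (7). ■
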